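# When Are ReLU Networks Closed under Conditional Expectation? Compliers and an Order Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial estimators of a structural equation $Af=b$, with $A$ a conditional expectation operator, are usually analyzed under *closedness*: the residual $Af-b$ of every candidate must belong to the adversary's class. We ask which data distributions have this property when both players are ReLU networks. Under a standard anti-concentration condition, no compact injective operator has it, whatever the depth and width of the adversary. For 2-layer adversaries we determine the local structure of closed models. Each hidden unit of the best response either keeps a fixed direction or comes from a subpopulation whose regressor is, up to scale, a linear function of the instrument. Without such a subpopulation, closedness at width $k$ with $q$ instruments leaves at most $k+q$ of the learner's parameters identified. This is sharp up to the additive $q$. At equal widths, for data that fill the unit spheres, closedness and identification force the regressor to be an orthogonal transform of the instrument. Closedness up to a small relative error is a workable substitute. In Gaussian models it holds with an adversary of polynomial size and with no bound on the learner's weights.

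## 1 Introduction

Many structural equation models (SEMs), including nonparametric instrumental variable (IV) regression [15], define the function of interest through an equation

$$Af=b,\qquad (Af)(z)=\mathbb E[f(X)\mid Z=z]. \tag{1}$$

Injectivity of $A$ identifies $f$. Compactness of $A$ holds under mild conditions on the joint density and makes the problem ill-posed [7].

Liao et al. [14] solve (1) through a game between two ReLU neural networks (NNs). Their Assumption 5 requires that $Af-b$ be a network of the class whenever $f$ is. Their consistency result (Theorem 4.2 there) also requires $A$ to be compact and injective. Because NNs approximate well, closedness looks like a mild condition on the architecture. We study it as a condition on the law of $(X,Z)$ and ask which laws satisfy it.

We prove three things. **First**, closedness is incompatible with a compact injective operator, even if the adversary may use any piecewise linear function. In particular, the hypotheses of the consistency theorem of [14] cannot hold together for wide networks. **Second**, we give a structure theorem for models that are closed with a 2-layer adversary. It yields an order condition for identification and an exact classification when the two widths are equal. **Finally**, we show that Gaussian models satisfy a relative form of closedness with an adversary of polynomial size. This form links the game to the original loss with no additive error.

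### 1.1 Examples of closed and non-closed models

In the first two examples, $X$ and $Z$ each contain a constant coordinate, so that neurons have biases.

**Example 1** (Imperfect compliance). A unit has type $s\in\{0,1,\dots,n\}$ with probability $p_s$, independently of $Z$. For $s\ge1$ its regressor is $X=\Pi_sZ$. For $s=0$ its regressor is independent of $Z$. Then $Af(z)=\sum_{s\ge1}p_sf(\Pi_sz)+\text{const}$, which is a network whenever $f$ is. Its hidden weights move with those of $f$.

**Example 2** (Finite mixtures). Suppose the law of $X$ given $Z=z$ is $\sum_{j\le n}g_j(z)\nu_j$, where the mixing weights $g_j$ are networks. Then $Af=\sum_j\nu_j(f)\,g_j$ is a network whose hidden weights do not depend on $f$. The operator has finite rank.

**Example 3** (Gaussian first stage). Let $(X,Z)$ be a nondegenerate Gaussian vector whose cross-covariance has rank $\dim X$. Then $A$ is compact and injective. It maps a ReLU neuron to a smooth nonlinear function, so closedness fails.

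Our results show that the failure in Example 3 occurs for every regular compact injective model. They also show that, for 2-layer adversaries, the two mechanisms in Examples 1 and 2 are locally the only ones.

### 1.2 Related work

**Closedness in adversarial estimation.** Closedness is used by Liao et al. [14] and Dikkala et al. [10], and in later work such as [4, 16, 18]. Dikkala et al. give sufficient conditions for kernel classes. For NNs they assume the property, exactly or up to an additive error. Their Theorem 2 uses a normalized condition that is related to our relative closedness, as is the inf-sup condition of numerical analysis [2]. Bennett et al. [3] avoid closedness by changing the estimator and assuming that a Lagrange multiplier is realizable. We know of no earlier necessary condition for a ReLU class to be closed.

**Bellman completeness.** The analogous assumption in reinforcement learning holds in low-rank models [8], which correspond to Example 2. Jin et al. [13] prove a converse for linear classes that are closed under all policies. Huang et al. [12] assume completeness for 2-layer ReLU networks. Dong et al. [11] show that deterministic piecewise linear dynamics can produce value functions with very many pieces.

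**Tools.** We use the classical description of the faces of a zonoid [6], in the form (7) below. Our last theorem combines three known ideas. Diakonikolas and Kane [9] showed that the low-order moment tensors of a narrow network control the higher ones. Sums of powers of linear forms, and their limits, have small branching programs [5], which we use in the orthogonal tensor-train form of [17]. Yarotsky [19] showed how ReLU networks multiply.

### 1.3 Notations

We write $\sigma(t)=\max\{t,0\}$ and $\sigma_w(x)=\sigma(w^\top x)$. Norms of functions are $L^2$ norms under the data distribution, and norms of vectors and tensors are Euclidean. The hyperplane orthogonal to $v\neq0$ is $v^\perp$, and the line spanned by $v$ is $\mathbb Rv$. The Jacobian of a map $h$ is $Dh$. The phrase "a.e. $z$" refers to the law of $Z$.

## 2 Closedness in adversarial SEM

### 2.1 Problem setup

Let $X\in\mathbb R^d$ and $Z\in\mathbb R^q$, with $d,q\ge2$ and $\mathbb E\|X\|^2<\infty$. Let $K(z,\cdot)$ be the conditional law of $X$ given $Z=z$. Let $A:L^2(X)\to L^2(Z)$ be as in (1), and let $b\in L^2(Z)$. Biases are covered by including a constant coordinate in $X$ or $Z$.

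Draw $X$ and $X'$ independently from $K(Z,\cdot)$. We say that the model *has compliers* if

$$\pi:=\mathbb P(X\text{ and }X'\text{ are parallel})>0 .$$

When $X$ has a constant coordinate, this means that $K(Z,\cdot)$ has an atom with positive probability. The instrument then fixes the regressor exactly for part of the population. We borrow the word loosely from [1].

### 2.2 Saddle-point formulation

For $\alpha\ge0$, let $L(f)=\frac12\|Af-b\|^2+\frac\alpha2\|f\|^2$. The payoff of [14] is

$$\phi(f,u)=\mathbb E\big[(f(X)-b(Z))u(Z)+\tfrac\alpha2f(X)^2-\tfrac12u(Z)^2\big]=L(f)-\tfrac12\|u-(Af-b)\|^2 . \tag{2}$$

An adversary with class $\mathcal U$ attains $L(f)$ exactly when $Af-b\in\mathcal U$, up to a.s. equality. *Closedness* requires this for every $f$ in the learner's class.

## 3 Neural network parametrization

**The learner.** Fix nonzero numbers $c_1,\dots,c_m$ and a nonempty open set $S\subset\mathbb R^{md}$. The candidates and their best responses are

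$$f_W=\sum_{r=1}^mc_r\sigma_{W_r},\qquad u_W=Af_W-b,\qquad W\in S .$$

In [14], $c_r=\pm m^{-1/2}$ and $W$ ranges over the ball of radius $B$ around an initialization with independent $W_r(0)\sim\mathcal N(0,I_d/d)$. For that class we take $S$ to be the open ball.

We call $S$ *active* if $W_r^\top x=0$ for some $W\in S$, some $r$ and some nonzero $x$ in the support of $X$. This only asks that one neuron can switch on or off at a data point. We call the model *identified* if $A$ is one-to-one on $\{f_W:W\in S\}\subset L^2(X)$.

**2-layer adversaries.** Let $\mathcal U_k$ be the set of functions $\sum_{j\le k}a_j\sigma(v_j^\top z)$ with arbitrary weights. On an open convex cone $\Omega$, such a function has a *normal form*

$$l^\top z+\tfrac12\sum_{j=1}^n\epsilon_j|h_j^\top z|,\qquad \epsilon_j=\pm1,\quad n\le k, \tag{3}$$

where the hyperplanes $h_j^\perp$ are distinct and meet $\Omega$. We call these hyperplanes *creases*. The gradient jumps by $\epsilon_jh_j$ across the $j$-th crease. Hence (3) is unique up to the order of the terms and the signs of the $h_j$.

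**General adversaries.** Let $\mathcal U_{\rm pl}$ be the set of measurable $u$ for which there are finitely many vectors $\ell_1,\dots,\ell_n$ with $u(Z)\in\{\ell_1^\top Z,\dots,\ell_n^\top Z\}$ a.s. There is no restriction on $n$ or on the shape of the cells. This class contains ReLU and maxout networks of every depth and width. If $Z$ has a constant coordinate, it also contains regression trees and forests.

## 4 Main results

**Assumption 1** (Regularity). We have $\mathbb P(v^\top X=0)=0$ for all $v\ne0$. Moreover $Z\neq0$ a.s., and the law of $Z/\|Z\|$ is absolutely continuous with respect to a finite measure $\mu$ on the unit sphere that satisfies $\mu(|v^\top z|\le\zeta)\le c\zeta$ for all unit vectors $v$ and all $\zeta>0$.

Assumption 1 holds if $X$ and $Z$ have densities, with or without an appended constant: take $\mu$ uniform. It also follows from Assumptions 3 and 4 of [14]: take $\mu$ to be the law of $Z/\|Z\|$.

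**Theorem 4.1** (Closedness excludes compact injective operators). *Suppose Assumption 1 holds and $u_W\in\mathcal U_{\rm pl}$ for all $W\in S$. Suppose the model has no compliers, which is the case whenever $A$ is compact.*

1. *Every point of a dense open subset of $S$ has a neighborhood $N$ and a finite partition $C_1,\dots,C_n$ of $\mathbb R^q$, not depending on $W\in N$, such that*
$$u_W(z)=\sum_{j=1}^n\mathbb 1\{z\in C_j\}\,\ell_j(W)^\top z\quad\text{a.s., for all }W\in N .$$
2. *If $S$ is active, some 2-layer network $f$ satisfies $\|f\|>0$ and $Af=0$.*

**Corollary 4.2.** *Consider the 2-layer class of [14] with $d=q\ge2$, under Assumptions 3 and 4 of that paper. If $A$ is compact and injective, then closedness holds with probability at most $\exp(-mdB^2/2)$ over the initialization.*

The proofs are in Appendix B.2. No smoothness of $K$ is assumed. These statements concern exact closedness. They do not contradict bounds that carry an approximation term, such as Theorem 1 of [10], and the authors of [14] note that such a term could replace their assumption. Corollary 4.2 shows that this term does not vanish identically in the setting of their consistency theorem.

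### 4.1 Structure of closed models

**Assumption 2** (Densities). We have $d\ge3$. There are open convex cones $\Omega_X\subset\mathbb R^d$ and $\Omega_Z\subset\mathbb R^q$, possibly the whole spaces, such that the laws of $X/\|X\|$ and $Z/\|Z\|$ are equivalent to surface measure on the parts of the unit spheres inside these cones.

This implies Assumption 1. It covers data with positive densities on spheres or balls. It also covers data with positive densities on open convex sets and an appended constant.

**Theorem 4.3** (Linear compliers and frozen creases). *Suppose Assumption 2 holds and $A\sigma_w$ is a 2-layer network for every $w\in\mathbb R^d$. Then there is an at most countable, possibly empty family $\mathcal M$ of pairwise non-proportional $d\times q$ matrices of rank $d$ with the following properties.*

1. *$\mathbb P(X\in\mathbb R\,MZ)>0$ for each $M\in\mathcal M$.*
2. *Let $\mathcal M(w)$ be the set of $M\in\mathcal M$ for which $z\mapsto w^\top Mz$ changes sign on $\Omega_Z$. Every point of a dense open subset of $\mathbb R^d$ has a neighborhood on which $\mathcal M(w)$ is finite and constant, and*
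$$A\sigma_w(z)=\frac12\sum_{M\in\mathcal M(w)}|w^\top Mz|+\sum_{j=1}^na_j(w)\,|v_j^\top z|+l(w)^\top z . \tag{4}$$
*Here the vectors $v_j$ are fixed, and $a_j$ and $l$ are $C^1$.*

The first sum in (4) is the mechanism of Example 1, and the remaining terms are that of Example 2. The linear response of these compliers is a conclusion of the theorem. When $X$ and $Z$ have constant coordinates, $X\in\mathbb R\,MZ$ says that the regressor is a linear-fractional function of the instrument.

Call $W$ *nondegenerate* if the hyperplanes $W_r^\perp$ are distinct and meet $\Omega_X$. This is an open condition. By uniqueness of the normal form, $W\mapsto f_W$ is one-to-one near a nondegenerate point.

The next two results assume that $S$ contains a point with some $W_r=0$. In [14] this means $\min_r\|W_r(0)\|<B$, whose probability tends to one as $m\to\infty$.

**Theorem 4.4** (Order condition). *Suppose Assumption 2 holds, $S$ contains a point with some $W_r=0$, and $u_W\in\mathcal U_k$ for all $W\in S$. Then the hypothesis of Theorem 4.3 holds.*

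*If $\mathcal M$ is empty and $k<md-q$, then every point of a dense open subset of $S$ lies on a $C^1$ manifold of dimension at least $md-k-q$ on which $Af_W$ is constant. If $S$ contains a nondegenerate point, the model is then not identified.*

*Conversely, for all $m\geq 1$, $d\ge3$ and $q\ge2$, there is a model without compliers that satisfies Assumption 2, has $u_W\in\mathcal U_{md}$ for all $W\in\mathbb R^{md}$, and has $W\mapsto Af_W$ locally one-to-one at almost every $W$.*

The classical order condition asks for at least as many instruments as parameters. In a closed model without compliers, each adversary neuron counts as one instrument, although it has $q$ trainable weights. The adversary must therefore be about $d$ times wider than the learner.

**Theorem 4.5** (Equal widths). *Suppose Assumption 2 holds with $\Omega_X=\mathbb R^d$ and $\Omega_Z=\mathbb R^q$. Suppose $m(d-1)>q$ and $S$ contains a point with some $W_r=0$. The following are equivalent.*

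1. *The model is identified, and $u_W\in\mathcal U_m$ for all $W\in S$.*
2. *$b=0$ and $X=R\,MZ$ a.s., where $M$ has rank $d$ and $R>0$ is a scalar with $\mathbb E[R\mid Z]=1$.*

*If these hold and $\|X\|=\|Z\|=1$, then $q=d$ and $X=MZ$ with $M$ orthogonal.*

For $q=d$, as in [14], the width condition is just $m\ge2$. Theorems 4.3–4.5 are proved in Appendices B.3–B.5.

### 4.2 Relative closedness

**Theorem 4.6** (Relative closedness at polynomial size). *Let $(X,Z)$ be centered and jointly Gaussian, with nonsingular marginal covariances and all canonical correlations at most $\rho<1$. Let $0<\varepsilon\le1/2$. For every $f=\sum_{i\le m}a_i\sigma_{w_i}$ there is a multi-layer ReLU network $u$, with biases and at most $C_\rho\,(mq\log(1/\varepsilon))^{C}$ units, such that*

$$\|Af-u\|\le\varepsilon\,\|Af\| .$$

*Here $C$ is an absolute constant and $C_\rho$ depends only on $\rho$.*

The proof is in Appendix B.6. Approximating the neurons one at a time does not give this bound, because cancellation can make $\|Af\|$ arbitrarily small compared with the weights.

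To apply the theorem, let $b=Af_0$ with $f_0$ in the learner's class. Let $\mathcal U$ be the networks of the size that the theorem gives for width $2m$. By (2), every candidate $f$ satisfies

$$(1-\varepsilon^2)L(f)\le\sup_{u\in\mathcal U}\phi(f,u)\le L(f).$$

If $\hat f$ minimizes the middle term up to an error $\delta$, then (2) and a comparison with $f_0$ give

$$(1-\varepsilon^2)\|A(\hat f-f_0)\|^2+\alpha\|\hat f\|^2\le\alpha\|f_0\|^2+2\delta .$$

Now let $A$ be injective, fix $\varepsilon=1/2$, and let $\alpha\to0$ with $\delta/\alpha\to0$. Then $\limsup\|\hat f\|\le\|f_0\|$, and every weak limit point of $\hat f$ equals $f_0$. Hence $\hat f\to f_0$ in $L^2(X)$, with an adversary of fixed size. This is a statement about the population game and makes no claim about training.

## 5 Proof sketch

### 5.1 Cells cannot move without compliers

Throughout this subsection Assumption 1 holds. For $u\in\mathcal U_{\rm pl}$, call $\ell$ a *piece* of $u$ if $\mathbb P(u(Z)=\ell^\top Z)>0$. Since $Z$ charges no hyperplane, $u$ has finitely many pieces, and the corresponding cells partition $\mathbb R^q$ up to null sets.

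**Lemma 5.1** (Continuous pieces). *Let $E$ be a locally compact subset of a Euclidean space. Suppose $g(e,\cdot)\in\mathcal U_{\rm pl}$ for all $e\in E$, and $g(\cdot,z)$ is continuous for a.e. $z$. Then every point of a dense open subset of $E$ has a neighborhood $N$ on which the pieces of $g(e,\cdot)$ are given by continuous, pairwise distinct maps $\ell_1(e),\dots,\ell_n(e)$. For a.e. $z$, we have $g(e,z)\in\{\ell_j(e)^\top z\}_j$ simultaneously for all $e\in N$.*

We write $C_j(e)=\{z:g(e,z)=\ell_j(e)^\top z\}$.

**Lemma 5.2** (Smoothness along lines). *Suppose there are no compliers. For Lebesgue-a.e. pair $(w,w')$ and a.e. $z$, the function $t\mapsto\int\sigma_{w+t(w'-w)}(x)\,K(z,dx)$ is $C^1$ on $\mathbb R$.*

A $C^1$ function of $t$ can pass from one piece to another only where the two are tangent. A Sard-type estimate shows that this happens for a null set of $z$.

**Lemma 5.3** (No switching). *Let $J$ be an open interval and $E\subset J$ a relatively closed set without isolated points. Suppose that, for a.e. $z$, the function $g(\cdot,z)$ is $C^1$ on $J$ and affine on each component of $J\setminus E$. Suppose the conclusion of Lemma 5.1 holds with $N=E$. Then each $t_0\in E$ is the center of an interval $I$ to which the $\ell_j$ extend from $E\cap I$ so that*

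$$g(t,z)=\ell_j(t)^\top z\quad\text{for a.e. }z\in C_j(t_0)\text{ and all }t\in I .$$

The lemmas are proved in Appendix B.1. Together they confine the images of infinitely many independent neurons to a finite-dimensional space, which gives Theorem 4.1.

### 5.2 Moving creases are linear

If a crease $h(w)^\perp$ moves with $w$, then $w\mapsto A\sigma_w(z)$ has a kink along $\{w:h(w)^\top z=0\}$. The gradient jump there is $Dh(w)^\top z$. This jump is determined by a line charged by $K(z,\cdot)$. There are only countably many such lines, so the jump is a constant $\xi(z)$ along the kink. Thus $\xi$ is linear on each hyperplane $h(w)^\perp$.

If these hyperplanes formed a one-parameter family, $X$ would charge a two-dimensional cone, contrary to Assumption 2. So they contain an open set of lines, which forces $\xi$, and then $h$, to be linear.

## 6 Conclusions

Exact closedness of ReLU classes is a strong restriction on the first stage. It rules out regular compact injective operators, and at equal widths it leaves only an essentially deterministic first stage. Relative closedness keeps the link between the game and the loss, and it holds at polynomial size in Gaussian models. We have not described closed models on the nowhere dense set of weights omitted in Theorem 4.3. We also leave open whether Theorem 4.6 extends to other first stages.

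## Broader impact

These results are theoretical. They help a user of adversarial IV methods check whether the assumptions behind a guarantee can hold for the data at hand. They do not imply that these methods perform badly.

# Appendices

## A Examples on the role of the hypotheses

In these examples $X=(X_0,1)$, the variable $Z_0$ is uniform on $(0,1)$, and $Z=(Z_0,1)$ unless stated otherwise.

**Anti-concentration is needed in Theorem 4.1.** Let $X_0$ given $Z_0=z$ have density $\mathbb 1\{x<z\}+1-z$ on $(0,1)$. Then $Af(z)=\int_0^zf+(1-z)\int_0^1f$, so $A$ is compact and injective. It maps neurons to piecewise quadratic functions of $z$. These belong to $\mathcal U_{\rm pl}$ for the instrument $Z=(Z_0^2,Z_0,1)$, which charges no hyperplane. So the bound on $\mu$ in Assumption 1 cannot be weakened to the requirement that hyperplanes be null.

**Finite rank is only local.** Take nonzero smooth functions $a_j$ with disjoint compact supports in $(0,1)$ and $|a_j''|\le2^{-j}$, for $j\geq1$. Take distinct $s_j\in(0,1)$. Let $X_0$ have conditional density $1+\sum_ja_j''(x)\sigma(z-s_j)$ on $(0,1)$. The image of $\sigma(\pm(x-t))$ is a constant plus $\sum_ja_j(t)\sigma(z-s_j)$, and this sum has at most one nonzero term. The model is closed and has no compliers, but $A$ has infinite rank.

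**Theorem 4.3 fails for $d=2$.** Let $V$ be an independent standard exponential variable, and let $X_0=\min\{V,-\log(1-Z_0)\}$. With $F(t)=\int_0^t\mathbb P(V>s)\,ds$,

$$\mathbb E[\sigma(X_0-t)\mid Z_0=z]=\sigma(z-F(t)),\qquad \mathbb E[X_0\mid Z_0=z]=z .$$

Every neuron is mapped to a 2-layer network. For $t>0$ the crease sits at $z=1-e^{-t}$, which is neither frozen nor linear-fractional in $t$.

## B Proof of theorems

### B.1 Proofs of Lemmas 5.1–5.3

*Proof of Lemma 5.1.* Let $\Lambda(e)$ be the set of pieces of $g(e,\cdot)$. We claim that if $e_i\to e$ and $|\Lambda(e_i)|\le n$, then

$$\operatorname{dist}(\ell,\Lambda(e_i))\to0\quad\text{for every }\ell\in\Lambda(e). \tag{5}$$

List each $\Lambda(e_i)$ as $n$ vectors, allowing repetitions. Every subsequence has a further subsequence along which each of the $n$ vectors either converges, or tends to infinity with a convergent direction. In the second case its inner product with $Z$ diverges a.s., because $Z$ charges no hyperplane. Since $g(e_i,Z)\to g(e,Z)$ a.s., the value $g(e,Z)$ is a.s. the inner product of $Z$ with one of the finite limits. These limits therefore include $\Lambda(e)$, which proves (5).

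It follows that the sets $\{e:|\Lambda(e)|\le n\}$ are closed. By Baire's theorem, every nonempty open subset of $E$ contains a nonempty open set on which $|\Lambda|$ is bounded. The part of that set where $|\Lambda|$ is maximal is open. Hence $|\Lambda|$ is locally constant on a dense open set.

Fix $e_0$ in this set, and surround the elements of $\Lambda(e_0)$ by disjoint open balls. By (5), each ball contains exactly one element $\ell_j(e)$ of $\Lambda(e)$ for $e$ near $e_0$. Applying (5) at each such $e$ shows that $\ell_j$ is continuous. The last assertion holds on a countable dense subset of $N$, and hence on $N$ by continuity. ∎

*Proof of Lemma 5.2.* The function is convex. It is differentiable at $t$ unless $K(z,\cdot)$ charges the set $\{x:((1-t)w+tw')^\top x=0\}$. If this happens for some $t$, then two independent draws $x,x'$ from $K(z,\cdot)$ satisfy

$$(w^\top x)(w'^\top x')-(w^\top x')(w'^\top x)=0$$

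with positive probability. For non-parallel $x,x'$, the left side is a nonzero polynomial in $(w,w')$. Since $\pi=0$, Fubini's theorem shows that for a.e. $(w,w')$ the equation has probability zero under the law of $(X,X')$. For such a pair and a.e. $z$, the function is differentiable everywhere. A differentiable convex function is $C^1$. ∎

*Proof of Lemma 5.3.* Discard a null set of $z$ so that the hypotheses hold at every remaining $z$ and the numbers $\ell_j(t_0)^\top z$ are distinct. The cell $C_j(t_0)$ has positive probability, so it contains a basis $z_{j1},\dots,z_{jq}$. By continuity,

$$\ell_j(t)^\top z_{ji}=g(t,z_{ji}),\qquad i=1,\dots,q,$$

for $t\in E$ near $t_0$. Use these equations to define $\ell_j(t)$ on a small compact interval $I$ centered at $t_0$. The extended maps are $C^1$, pairwise distinct on $I$, and affine on the components of $I\setminus E$.

For each $z$ consider the closed sets

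$$I_j(z)=\{t\in I:\ g(t,z)=\ell_j(t)^\top z,\ \ \partial_tg(t,z)=\ell_j'(t)^\top z\}.$$

They cover $I$. Indeed, a point $t\in E\cap I$ is a limit of other points of $E$ at which one and the same piece $j$ is selected. If $I$ is small enough, these points satisfy the displayed equations, so $t\in I_j(z)$. A point of $I\setminus E$ lies in a gap of $E$ with an endpoint in $E\cap I$. Both functions are affine on the gap, so first-order contact at that endpoint extends across it.

We show that the sets $I_j(z)$ are disjoint for a.e. $z$. Fix $i\ne j$ and put $h=\ell_i-\ell_j$, so that $\|h\|\ge h_0>0$ on $I$. Let $T$ be the closed set of unit vectors $z$ with $h(t)^\top z=h'(t)^\top z=0$ for some $t\in I$. Let $\omega$ be the modulus of continuity of $h'$.

Take $n$ grid points such that every point of $I$ is within $\delta=|I|/n$ of one of them. Each $z\in T$ satisfies $|h(s)^\top z|\le\delta\,\omega(\delta)$ at some grid point $s$. By Assumption 1,

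$$\mu(T)\le n\cdot c\,\delta\,\omega(\delta)/h_0=c\,|I|\,\omega(\delta)/h_0\longrightarrow0 .$$

So for a.e. $z$ the sets $I_j(z)$ form a finite closed partition of the connected set $I$, and one of them equals $I$. Its index is the $j$ for which $z\in C_j(t_0)$. ∎

### B.2 Proofs of Theorem 4.1 and Corollary 4.2

**Compactness excludes compliers.** Normalized indicators of sets of vanishing probability tend weakly to zero in $L^2(X)$. If $A$ is compact, it follows that

$$\eta(\delta)=\sup\big\{\|A\mathbb 1_D\|^2/\mathbb P(X\in D):\ 0<\mathbb P(X\in D)\le\delta\big\}\to0\quad\text{as }\delta\to0 .$$

Since $X$ charges no line, we can partition $\mathbb R^d\setminus\{0\}$ into finitely many Borel unions of punctured lines $D_i$, each of probability at most $\delta$. Then

$$\pi\le\sum_i\mathbb P(X,X'\in D_i)=\sum_i\|A\mathbb 1_{D_i}\|^2\le\eta(\delta).$$

Hence $\pi=0$.

**Part 1.** Apply Lemma 5.1 to $g(W,z)=\int f_W(x)K(z,dx)-b(z)$, and let $N$ be a ball on which its conclusion holds. For fixed $W$ and a.e. $z$, the numbers $\ell_j(W)^\top z$ are distinct, so the cell containing $z$ does not change under small changes of $W$. Thus $W\mapsto\mathbb 1_{C_j(W)}$ is continuous in $L^1(Z)$.

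By Lemma 5.2, for a.e. $(W,W')\in N^2$ and a.e. $z$, the function $g(\cdot,z)$ is $C^1$ along the line through $W$ and $W'$. Lemma 5.3 with $E=J$ shows that the cells are locally constant along this line, up to null sets. Hence $C_j(W)=C_j(W')$ a.s. for almost all pairs, and by continuity for all pairs.

**Part 2.** Take $W^*\in S$, an index $r$ and a nonzero support point $x_0$ with $W_r^{*\top}x_0=0$. Choose linearly independent $w,w'$ near $W_r^*$ that satisfy $w^\top x_0<0<w'^\top x_0$ and the conclusion of Lemma 5.2. Put $v=w'-w$ and $w_t=w+tv$.

Let $g(t,z)$ be the value of $g(W,z)$ when $W_r=w_t$ and the other weights are those of $W^*$. These weights lie in $S$ for $0<t<1$. With $\tau=-w^\top X/v^\top X$,

$$\sigma_{w_t}(X)=\tfrac12w_t^\top X+\tfrac12|v^\top X|\,|t-\tau| . \tag{6}$$

The law of $\tau$ has no atoms and charges $(0,1)$. Hence $E=\operatorname{supp}(\tau)\cap(0,1)$ is nonempty and has no isolated points. By (6), for a.e. $z$ the function $g(\cdot,z)$ is affine on each component of $(0,1)\setminus E$.

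Apply Lemma 5.1 on $E$, and then Lemma 5.3 on a subinterval. We obtain an interval $I$ with $\mathbb P(\tau\in I)>0$ such that the functions $g(t,\cdot)$, $t\in I$, lie in a space of dimension at most $nq$.

Choose $nq+1$ disjoint intervals $(s_i-\delta_i,s_i+\delta_i)\subset I$, each charged by $\tau$. By (6),

$$\sigma_{w_{s_i-\delta_i}}(X)-2\sigma_{w_{s_i}}(X)+\sigma_{w_{s_i+\delta_i}}(X)=|v^\top X|\,\sigma(\delta_i-|\tau-s_i|).$$

These networks are nonzero in $L^2(X)$ and have disjoint supports, so they are linearly independent. Their images under $A$ are second differences of $g$, divided by $c_r$. The images lie in a space of dimension at most $nq$, so a nonzero combination of the networks lies in the null space of $A$. ∎

*Proof of Corollary 4.2.* Fix a nonzero support point $x_0$. The ball $S$ is active if $|W_r(0)^\top x_0|<B\|x_0\|$ for some $r$, and then Theorem 4.1 excludes closedness. The complementary event has probability $\mathbb P(|\mathcal N(0,1)|\ge B\sqrt d)^m\le e^{-mdB^2/2}$. ∎

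### B.3 Proof of Theorem 4.3

Write $\Omega=\Omega_Z$. We use the following fact. If two matrices $M',M''$ of rank at least 2 are not proportional, then $M'z$ and $M''z$ are linearly independent for Lebesgue-a.e. $z$. Otherwise the relevant minors would vanish identically, giving $M''z=c(z)M'z$ whenever $M'z\neq0$. Evaluating at $z+z'$, with $M'z$ and $M'z'$ independent, would then show that $c$ is constant.

**Step 1: kinks come from charged lines.** Networks that agree a.s. agree on $\Omega$, by continuity and homogeneity. So $A\sigma_w$ has a unique version $G(w,\cdot)$ on $\Omega$ that is a network. For the same reason, $G(\cdot,z)$ is nonnegative, convex and positively homogeneous for every $z\in\Omega$.

Call $z$ *good* if $G(w,z)=\int\sigma_w(x)K(z,dx)$ for all $w$. By continuity in $w$, a.e. $z$ is good. In particular, the rays through good points are dense in $\Omega$.

Let $\Delta(w,z;v)$ be the sum of the one-sided derivatives of $G(\cdot,z)$ at $w$ in the directions $v$ and $-v$. For good $z$, dominated convergence gives

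$$\Delta(w,z;v)=\int_{w^\perp}|v^\top x|\,K(z,dx). \tag{7}$$

Define

$$\Xi(z)=\Big\{\xi\ne0:\ \int_{\mathbb R\xi}\|x\|\,K(z,dx)=\|\xi\|\Big\}.$$

This set is countable, and it meets each line in at most one pair $\pm\xi$. For good $z$, $\xi\neq0$ and $\epsilon=\pm1$, we have

$$\Delta(w,z;v)=\epsilon|v^\top\xi|\ \text{ for all }v\quad\Longrightarrow\quad\epsilon=1\text{ and }\xi\in\Xi(z). \tag{8}$$

Indeed, taking $v\perp\xi$ in (7) shows that the restriction of $K(z,\cdot)$ to $w^\perp$ is carried by $\mathbb R\xi$. Taking $v=\xi$ then gives the claim.

**Step 2: a smooth normal form.** In (3), each $h_j$ is a difference of two pieces, and $l$ is a piece plus $\frac12\sum_j\pm h_j$. On a neighborhood given by Lemma 5.1, the normal form of $G(w,\cdot)$ is therefore one of finitely many candidate formulas with continuous coefficients.

The set of $w$ for which a given candidate is the normal form is locally closed. This is because equality with $G$ is a closed condition, while having distinct creases that meet $\Omega$ is an open one. When finitely many locally closed sets cover an open set, their interiors are dense in it. So near each point of a dense open subset of $\mathbb R^d\setminus\{0\}$,

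$$G(w,z)=l(w)^\top z+\tfrac12\sum_j\epsilon_j|h_j(w)^\top z| \tag{9}$$

is the normal form, with continuous $l$ and $h_j$.

These maps are $C^1$. Fix $w_0$, a narrow open cone in $\Omega$ away from the creases of $G(w_0,\cdot)$, and a bounded subset $Q$ of that cone with positive probability. For $w$ near $w_0$, the gradient of $G(w,\cdot)$ on $Q$ is

$$\big(\mathbb E[\mathbb 1_Q(Z)ZZ^\top]\big)^{-1}\,\mathbb E[\mathbb 1_Q(Z)Z\,\sigma_w(X)].$$

This is $C^1$ in $w$, because $X$ charges no hyperplane. Differences across creases show that each $h_j$ is $C^1$, and then so is $l$.

Homogeneity and uniqueness of the normal form give $h_j(tw)=th_j(w)$ for $t$ near 1. Hence

$$Dh_j(w)\,w=h_j(w). \tag{10}$$

On a smaller dense open set, the ranks of all the $Dh_j$ are locally constant. Call its points *regular*.

Fix a regular $w_0$ and one map $h=h_j$, and let $\kappa$ be the rank of $Dh$. By (10), $\kappa\ge1$. If $\kappa=1$, the range of $Dh$ is spanned by $h$. Then $h/\|h\|$ is locally constant, and the crease is *frozen*. In Steps 3–5 we assume $\kappa\ge2$.

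**Step 3: the jump is constant along a kink.** By (10), the restriction of $Dh(w)^\top$ to $h(w)^\perp$ has rank $\kappa-1$. So we can choose $z_0\in\Omega\cap h(w_0)^\perp$, lying on no other crease, with $\xi_0:=Dh(w_0)^\top z_0\ne0$.

Write $w=w_0+y+t\xi_0$ with $y\perp\xi_0$. The implicit function theorem gives a cylinder $N=\{\|y\|<\delta,\ |t|<\delta'\}$ and an open convex cone $V\subset\Omega$ containing $z_0$ with the following properties.

- For $z\in V$, the set $\Gamma_z=\{w\in N:h(w)^\top z=0\}$ is the graph of a $C^1$ function $t=\gamma(y,z)$ over $\|y\|<\delta$.
- On $N\times V$ we have $\xi_0^\top Dh(w)^\top z>0$, and $h_i(w)^\top z\ne0$ for $i\ne j$.

For $w\in\Gamma_z$, (9) gives $\Delta(w,z;v)=\epsilon_j|v^\top Dh(w)^\top z|$. If $z$ is good, (8) shows that $\epsilon_j=1$ and that the continuous map $w\mapsto Dh(w)^\top z$ sends the connected set $\Gamma_z$ into the countable set $\Xi(z)$. The map is therefore constant. By scaling and continuity, it is constant for every $z\in V$:

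$$Dh(w)^\top z=\xi(z)\quad\text{for all }w\in\Gamma_z . \tag{11}$$

The function $\xi$ is continuous and positively homogeneous, and $\xi(z)\in\Xi(z)$ for good $z\in V$. Every nonempty open cone $V'\subset V$ has positive probability, so $X$ charges $\bigcup_{z\in V'}\mathbb R\xi(z)$. By Assumption 2,

$$\bigcup_{z\in V'}\mathbb R\,\xi(z)\ \text{ has positive Lebesgue measure.} \tag{12}$$

**Step 4: the case $\kappa=2$ is impossible.** By (10) and (11), $\Gamma_z\subset\xi(z)^\perp$. With $\nu(z)=\xi(z)/\xi_0^\top\xi(z)$, this reads $\gamma(y,z)=-(w_0+y)^\top\nu(z)$. The component of $\nu$ along $\xi_0$ is fixed, and the other components are finite differences of $\gamma$ in $y$. Hence $\nu$ is $C^1$.

Suppose $\kappa=2$. Then $\xi(z)$ lies on the line $Dh(w)^\top(h(w)^\perp)$, where $w=w_0+\gamma(0,z)\xi_0$. So $\nu(z)$ depends on $z$ only through the number $\gamma(0,z)$. Since $V$ is convex, all values of $\gamma(0,\cdot)$ are attained on countably many segments in $V$. The set in (12) is then covered by countably many $C^1$ images of two-dimensional sets. It is null because $d\ge3$, which contradicts (12).

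**Step 5: if $\kappa\ge3$, then $h$ is linear.** Choose $e_0\perp h(w_0)$ such that $Dh(w_0)^\top e_0$ is independent of $\xi_0$. The map $w\mapsto(h(w)^\top z_0,\ h(w)^\top e_0)$ is a submersion at $w_0$. So for all $(z,e)$ near $(z_0,e_0)$ there is $w\in N$ with $h(w)^\top z=h(w)^\top e=0$. By (11),

$$\xi(z+te)=Dh(w)^\top(z+te)\quad\text{whenever }z+te\in V .$$

Thus $\partial_e^2\xi=0$ near $z_0$ in the sense of distributions, for an open set of directions $e$. It follows that $\xi$ is affine near $z_0$. By homogeneity, after shrinking $V$, we have $\xi(z)=Mz$ on $V$. By (12), $M$ has rank $d$. Since $Mz\in\Xi(z)$ for good $z\in V$, we also get $\mathbb P(X\in\mathbb R\,MZ)>0$.

For $w$ near $w_0$, the hyperplane $h(w)^\perp$ meets $V$. By (11) and linearity, $Dh(w)^\top z=Mz$ for all $z\perp h(w)$. By (10), $w^\top Mz=0$ for these $z$. So $M^\top w=\lambda(w)h(w)$ for a $C^1$ scalar function $\lambda$.

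Differentiate this identity and pair it with $z\in V\cap h(w)^\perp$. This gives $Mz=\lambda(w)Dh(w)^\top z=\lambda(w)Mz$. Since $Mz\neq0$, we conclude that $\lambda=1$ and $h(w)=M^\top w$ near $w_0$.

**Step 6: the matrices are global.** For regular $w$, let $\mathcal M'(w)$ be the finite set of matrices, taken up to sign, that arise from the non-frozen creases. It is locally constant, and its elements are pairwise non-proportional. We have proved (4) with $\mathcal M'(w)$ in place of $\mathcal M(w)$.

Fix a regular $w_0$ and $M\in\mathcal M'(w_0)$. Call $w,w'$ *linked* if they are linearly independent and $w^\top Mz=w'^\top Mz=0$ for some $z\in\Omega$ with $Mz\ne0$. Since $M$ has rank $d$, this is an open condition.

We claim that $M\in\mathcal M'(w_1)$ for every regular $w_1$ linked to $w_0$. Take balls $N_0,N_1$ around the two points on which the local forms hold. The points $z\in\Omega$ for which $Mz\neq0$ and $(Mz)^\perp$ meets both balls form a nonempty open cone. Choose a good $z$ in this cone at which the matrices of $\mathcal M'(w_0)\cup\mathcal M'(w_1)$ have nonzero images, and non-proportional ones have independent images.

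Frozen terms are $C^1$ in $w$, so they do not contribute to $\Delta$. At a generic $w\in N_0\cap(Mz)^\perp$ we therefore have $\Delta(w,z;v)=|v^\top Mz|$, and (8) gives $Mz\in\Xi(z)$.

Now take a generic $w\in N_1\cap(Mz)^\perp$. By (7), $\Delta(w,z;\cdot)\neq0$. Only a multiple $cM\in\mathcal M'(w_1)$ can contribute at this point, and there is at most one such multiple. So one exists, and (8) gives $cMz\in\Xi(z)$. Hence $c=\pm1$, which proves the claim.

Finally, let $w_1$ be any regular point such that $z\mapsto w_1^\top Mz$ changes sign on $\Omega$. After a small perturbation, $w_1$ is independent of $w_0$. Choose $z_0,z_1\in\Omega$ with

$$w_0^\top Mz_0=0\ne w_1^\top Mz_0,\qquad w_1^\top Mz_1=0\ne w_0^\top Mz_1 .$$

Since $d\ge3$, some $w_2\ne0$ is orthogonal to both $Mz_0$ and $Mz_1$. It is linked to $w_0$ and to $w_1$, and so is a nearby regular point. Two applications of the claim give $M\in\mathcal M'(w_1)$.

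Let $\mathcal M$ be the union of the sets $\mathcal M'(w)$, with one sign chosen for each matrix. It is at most countable, since countably many neighborhoods cover the regular set. We have shown that $\mathcal M'(w)=\mathcal M(w)$ at every regular point. This also shows that the elements of $\mathcal M$ are pairwise non-proportional. ∎

### B.4 Proof of Theorem 4.4

Say $S$ contains $W^*$ with $W_1^*=0$. Replacing $W_1^*$ by a small vector $w$ changes $u_{W^*}$ by $c_1A\sigma_w$. By homogeneity, $A\sigma_w\in\mathcal U_{2k}$ for every $w$, so Theorem 4.3 applies. Moreover $b=Af_W-u_W$ is a 2-layer network.

Suppose $\mathcal M$ is empty. The points $W$ whose components are all regular form a dense open subset of $S$. Near such a point, (4) gives

$$u_W(z)=l(W)^\top z+\sum_ja_j(W)\,|v_j^\top z|,$$

with $C^1$ coefficients and fixed, distinct hyperplanes $v_j^\perp$ that meet $\Omega_Z$. By uniqueness of the normal form, at most $k$ of the $a_j(W)$ are nonzero.

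On a dense open subset, both the set of nonzero coefficients and the rank of $W\mapsto(l(W),a(W))$ are locally constant. This rank is at most $k+q$. The constant rank theorem gives the required manifolds. Near a nondegenerate point, distinct weights give distinct functions, so identification fails.

For the converse, let $k=md$ and let $Z$ be uniform on the sphere. Choose pairwise non-parallel $v_2,\dots,v_k$, and set $v_1=-v_2$. The functions $\sigma(v_j^\top z)$ are linearly independent, and their sum $s(z)$ is positive a.s.

Given $Z=z$, draw an index $j$ with probability $\sigma(v_j^\top z)/s(z)$. Set $X=s(z)(\theta_j+V)$, where $V\sim\mathcal N(0,I_d)$ is independent and the vectors $\theta_j$ are chosen below. This model satisfies Assumption 2 and has no compliers. By homogeneity,

$$Af_W(z)=\sum_{j=1}^k\psi_W(\theta_j)\,\sigma(v_j^\top z),\qquad\psi_W(\theta)=\mathbb Ef_W(\theta+V).$$

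Taking $b=Af_{W'}$ for any fixed $W'$ gives $u_W\in\mathcal U_{md}$ for all $W$.

Fix a nondegenerate $W$. The $md$ partial derivatives $c_rx_i\mathbb 1\{W_r^\top x>0\}$ of $f_W$ are linearly independent, as one sees by crossing each hyperplane $W_r^\perp$ in turn. Gaussian convolution is injective, so the partial derivatives of $\psi_W$ in $W$ are linearly independent functions of $\theta$. We can therefore choose $\theta_1,\dots,\theta_k$ so that $W\mapsto(\psi_W(\theta_j))_j$ has an invertible Jacobian at this point.

The determinant is real analytic on the connected set where all $W_r\ne0$. Indeed, $\mathbb E\sigma_w(\theta+V)=\|w\|\,\chi(w^\top\theta/\|w\|)$, where $\chi(t)=\mathbb E\sigma(t+V_1)$ is entire. So the determinant is nonzero almost everywhere, and the inverse function theorem completes the proof. ∎

### B.5 Proof of Theorem 4.5

If statement 2 holds, then $Af_W(z)=f_W(Mz)$. This function lies in $\mathcal U_m$, and it determines $f_W$ because $M$ is onto. So statement 1 holds.

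Assume statement 1. Nondegenerate points are dense and $m<md-q$, so Theorem 4.4 shows that $\mathcal M$ is nonempty. Since $\Omega_Z=\mathbb R^q$, we have $\mathcal M(w)=\mathcal M$ for $w\neq0$. Thus $\mathcal M=\{M_1,\dots,M_p\}$ is finite. Put $G_0(w,z)=G(w,z)-\frac12\sum_s|w^\top M_sz|$. Then

$$u_W(z)=\tfrac12\sum_{r,s}c_r|W_r^\top M_sz|+H_W(z),\qquad H_W=\sum_rc_rG_0(W_r,\cdot)-b .$$

Near a point with regular components, the creases of $H_W$ belong to a fixed finite list. For a.e. $W$ there, the $pm$ hyperplanes $(M_s^\top W_r)^\perp$ are distinct and are not on that list. Since $u_W$ has at most $m$ creases, $p=1$ and $H_W$ is linear in $z$. By continuity, $H_W$ is linear for all $W\in S$.

Varying the zero weight as in Appendix B.4 shows that $G_0(w,\cdot)$ is linear for every $w$. Hence $b$ is linear too, say $b(z)=\beta^\top z$.

Write $M=M_1$, so that $G(w,z)=\frac12|w^\top Mz|+l(w)^\top z$. This is nonnegative for all $z$, which forces $l(w)=\lambda(w)M^\top w$ for a scalar $\lambda(w)$. Thus $G(\pm w,z)=0$ whenever $w\perp Mz$. For good $z$, it follows that $K(z,\cdot)$ is carried by $\mathbb R\,Mz$. So $X=R\,MZ$ a.s. for a scalar $R$.

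Let $r_\pm(z)=\mathbb E[\sigma(\pm R)\mid Z=z]$. For good $z$,

$$G(w,z)=r_+(z)\,\sigma(w^\top Mz)+r_-(z)\,\sigma(-w^\top Mz).$$

Hence $r_\pm(z)=\frac12\pm\lambda(w)$ whenever $\pm w^\top Mz>0$. For independent $w,w'$, there is a good $z$ with $w^\top Mz>0$ and $w'^\top Mz>0$. So $\lambda$ is constant on $w\neq0$, and $r_\pm=\frac12\pm\lambda$ a.s.

The linear part in the normal form of $u_W$ is $\lambda\sum_rc_rM^\top W_r-\beta$. For nondegenerate $W$, the function $u_W$ has $m$ creases, so a representation of width $m$ uses one neuron per crease. It must be $\sum_rc_r\sigma(s_rW_r^\top Mz)$ for some signs $s_r$. Therefore

$$\lambda\sum_rc_rM^\top W_r-\beta=\tfrac12\sum_rs_rc_rM^\top W_r .$$

Some sign pattern occurs on a set of $W$ of positive measure. Both sides are affine in $W$, so $\beta=0$ and $\lambda=\pm\frac12$. After replacing $(M,R)$ by $(-M,-R)$ if necessary, we have $r_+=1$ and $r_-=0$. Since $X\neq0$ a.s., this is statement 2.

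If $\|X\|=\|Z\|=1$, then $R=1/\|MZ\|$ is a function of $Z$. So $R=1$, and $\|Mz\|=\|z\|$ for all $z$. As $M$ has rank $d$, it is square and orthogonal. ∎

### B.6 Proof of Theorem 4.6

Linear changes of variables can be absorbed into the first layers. So assume $X\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(0,I_q)$, with $\Sigma=\mathbb E[ZX^\top]$ of operator norm at most $\rho$. We may also assume $\rho\ge1/2$, $\|w_i\|=1$ and $Af\ne0$. Put $v_i=\Sigma w_i$, so that $\|v_i\|\le\rho$.

**Step 1: truncation with relative error.** Let $\mathsf h_n$ be the orthonormal Hermite polynomials, and write $\sigma=\sum_n\hat\sigma_n\mathsf h_n$. We have $\hat\sigma_n=0$ for odd $n\ge3$, and $c(n+1)^{-5/4}\le|\hat\sigma_n|\le1$ for even $n$; see [9, Lemma 3.1]. Mehler's formula gives

$$\mathbb E[\mathsf h_n(w_i^\top X)\mid Z]=\|v_i\|^n\,\mathsf h_n(v_i^\top Z/\|v_i\|),$$

interpreted by continuity when $v_i=0$. For fixed $n$, these functions have inner products $(v_i^\top v_j)^n$. So the component of $Af$ of degree $n$ has norm $|\hat\sigma_n|\,\|T_n\|$, where $T_n=\sum_ia_iv_i^{\otimes n}$.

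The next estimate is a generating-function form of the moment bound in [9]. Symmetric tensors form a commutative algebra under the symmetrized tensor product, and the norm is submultiplicative. For a formal series $F=\sum_nF_nt^n$ over this algebra, the norm $|F|=\sum_n\rho^{-n}\|F_n\|$ is also submultiplicative. Put

$$T=\sum_nT_{2n}t^n=\sum_ia_i(1-tv_i^2)^{-1},\qquad Q=\prod_i(1-tv_i^2).$$

We have $|Q|\le2^m$ and $|Q^{-1}|\le(1-\rho)^{-m}$. The product $QT$ is a polynomial in $t$ of degree less than $m$, so it is determined by $Q$ and the first $m$ coefficients of $T$. Writing $T=Q^{-1}(QT)$, we obtain

$$|T|\le\Big(\frac2{1-\rho}\Big)^m\sum_{n<m}\rho^{-n}\|T_{2n}\|\le C_\rho^m\,\|Af\| .$$

Let $P$ be the projection of $Af$ onto polynomials of degree at most $n_0\geq1$. Then $\|Af-P\|\le\rho^{n_0/2}C_\rho^m\|Af\|$. This is at most $\frac\varepsilon2\|Af\|$ for some $n_0=O_\rho(m+\log(1/\varepsilon))$. Since $0<\|P\|\le\|Af\|$, it suffices to rescale so that $\|P\|=1$ and to approximate $P$ within $\varepsilon/2$.

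**Step 2: a formula with bounded coefficients.** The polynomial $P$ is a sum of $m$ univariate polynomials in the linear forms $v_i^\top z$. Let $\mathcal V_j$ be the span of the functions $(z_1,\dots,z_j)\mapsto P(z_1,\dots,z_j,y)$, over $y\in\mathbb R^{q-j}$. It lies in the span of the powers $(\sum_{l\le j}v_{il}z_l)^n$ with $i\le m$ and $n\le n_0$. Hence $\dim\mathcal V_j\le m(n_0+1)$. Also $\mathcal V_0=\mathbb R$ and $\mathcal V_q=\mathbb RP$.

Each element of $\mathcal V_j$ is a polynomial in $z_j$ of degree at most $n_0$. By interpolation, its coefficients lie in $\mathcal V_{j-1}$. Choose orthonormal bases $(e_{j,a})_a$ of these spaces, with $e_{0,1}=1$ and $e_{q,1}=P$. The products $e_{j-1,a'}\,\mathsf h_n(z_j)$ are orthonormal, so

$$e_{j,a}=\sum_{a',\,n\le n_0}\beta_{j,a,a',n}\;e_{j-1,a'}\,\mathsf h_n(z_j),\qquad|\beta_{j,a,a',n}|\le1 .$$

Compute these products through the recurrence $\sqrt{n+1}\,\mathsf h_{n+1}(t)=t\,\mathsf h_n(t)-\sqrt n\,\mathsf h_{n-1}(t)$. This expresses $P(z)$ as a product of $s=q(n_0+1)$ matrices, each with at most $J=m(n_0+1)^2$ rows and columns. Every entry has the form $\beta$ or $\beta z_j$ with $|\beta|\le1$. In particular,

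$$|P(z)|\le\big(J(1+\|z\|_\infty)\big)^s . \tag{13}$$

**Step 3: implementation by a network.** Let $\bar Z$ be $Z$ with each coordinate clipped to $[-H,H]$, where $H\ge1$. One ReLU layer computes this exactly. By (13), both $P(Z)$ and $P(\bar Z)$ have $L^4$ norm at most $(CJq\sqrt s)^s$. They differ with probability at most $qe^{-H^2/2}$. By Hölder's inequality, $\|P(Z)-P(\bar Z)\|\le\varepsilon/4$ for some $H$ that is polynomial in $m$, $q$, $n_0$ and $\log(1/\varepsilon)$.

By [19, Proposition 3] and rescaling, for $Y\ge2$ and $0<\delta<1$ there is a ReLU network with $O(\log(Y/\delta))$ units that approximates $(x,y)\mapsto xy$ within $\delta$ on $[-Y,Y]^2$. Use it for each of the at most $sJ^2$ multiplications in the matrix product, with

$$Y=2(JH)^s,\qquad\delta=\frac{\varepsilon}{4sJ(JH)^s}.$$

Let $E_i$ be the sup-norm error after $i$ matrices. Then $E_{i+1}\le JH\,E_i+J\delta$. By induction, $E_i\le\varepsilon/4$ for all $i\le s$, and all computed values stay in $[-Y,Y]$.

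The resulting network approximates $P$ within $\varepsilon/2$. Its multipliers use $O(sJ^2\log(Y/\delta))$ units, and carrying values between layers costs at most a further polynomial factor. This gives the stated size. ∎
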